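\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\overline{\mathbb B}}
\newcommand{\MP}{\partial_{\mathrm{MP}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Which Critical Points Can Attract\\ Stochastic Subgradient Methods?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that attraction of stochastic subgradient iterates to a nonminimizing point requires no specially designed singularity. Let $f$ be locally Lipschitz and semialgebraic, with zero interior to its Michel--Penot subdifferential at $\bar x$. For some $n$, and in suitable linear coordinates, the method applied to $f(x)+\|y\|-\min_{i\le n}y_i$ converges to $(\bar x,0)$ from a full neighborhood, for every noise sequence within a prescribed bound. This includes $f(x)=-\|x\|$. For generic tilts, the points that can be made attracting in this way are exactly the Michel--Penot critical points that are locally minimal on their active manifold. Consequently, among function classes closed under surjective linear substitutions and addition of convex terms, there is a largest one on which generic convergence to local minimizers holds. It consists of the functions with convex directional derivatives, and it strictly contains the subdifferentially regular functions.
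\end{abstract}

\section{Introduction}

In smooth optimization, one can tell from the objective alone whether a nondegenerate critical point attracts stochastic gradient iterates. A local minimizer does, and any other such point is avoided almost surely \citep{Pemantle1990}. The answer is the same in every linear coordinate system. It also stays the same when a strongly convex quadratic in new variables is added to the objective.

For locally Lipschitz semialgebraic objectives, \citet{DDKL2020} prove that bounded stochastic subgradient iterates accumulate only at Clarke critical points. After a generic linear tilt, the limit is a local minimizer if the objective is weakly convex \citep{BHS2024} or subdifferentially regular \citep{DDJ2026}. Some assumption of this kind is needed: \citet{Li2026} and \citet{LiHu2026} construct planar functions with a nonminimizing point that attracts the iterates under bounded noise, for an open set of tilts. Both functions are designed around a periodic orbit of the iteration rescaled by the stepsize. \citet{Li2026} closes by asking which geometric conditions weaker than regularity preserve the generic guarantee.

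A periodic orbit, however, depends on the inner product as well as on the function. This raises a prior question. Is the attraction in these examples a property of their singularities at all, or can an arbitrary sharp critical point be made attracting by the two operations that are harmless in the smooth case?

We answer this question exactly, using only the convex functions
\begin{equation}\label{eq:h}
 h_n(y):=\|y\|-\min_{1\le i\le n}y_i,\qquad y\in\R^n,\quad n\ge2.
\end{equation}
The answer involves the subdifferential of \citet{MP1984}. If zero is interior to this subdifferential at $\bar x$, then $(\bar x,0)$ attracts the method for $f(x)+h_n(y)$ in suitable linear coordinates (Theorem~\ref{thm:trap}). The point $\bar x$ may even be a strict local maximizer. Conversely, for a generic tilt, arbitrarily small noise with a density prevents convergence to any point that is not Michel--Penot critical. Together with the behavior along the active manifold, this gives a complete classification (Theorem~\ref{thm:class}). It also settles the coordinate-free form of Li's question: the weakest sufficient condition that survives the two operations is convexity of the directional derivatives (Corollary~\ref{cor:largest}).

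The mechanism is feedback. After rescaling, the subgradient method for $h_n$ jumps among the standard basis vectors. At each of them the other $n-1$ coordinates tie for the minimum, so a small change of inner product dictates the next jump. We use this freedom to run a finite program in the variable $y$. The program samples gradients of $f$, infers where the remaining variables have drifted, and then requests gradients that move them back.

\paragraph{Related work.}
We take the rescaling, and the absorption of a prescribed noise level by scaling, from \citet{Li2026}. The function $h_2$ is the convex part of the example of \citet{LiHu2026}, whose two-cycle is the simplest instance of the jumps used here. They also prove that noise with an everywhere positive density, such as Gaussian noise, prevents convergence to a given point that is not limiting critical. We treat bounded noise, for which that conclusion fails. The reduction to a smooth recursion on the active manifold follows \citet{BHS2024} and \citet{DDJ2026}. Their aiming condition can fail at the points studied here, and Lemma~\ref{lem:tube} replaces it. Stabilization by fast oscillations \citep{Meerkov1980}, and by quantized measurements on a shrinking scale \citep{BL2000}, is familiar in control. Here the controller is the subgradient method itself.

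\section{Preliminaries and Main Results}

\subsection{Preliminaries}\label{sec:prelim}

Norms are Euclidean, $\Ball_r(x)$ is a closed ball, $e_i$ is a standard basis vector, and $P_E$ is the orthogonal projection onto a subspace $E$. Let $\mathcal S$ be the class of locally Lipschitz semialgebraic functions $f\colon\R^d\to\R$, in all dimensions. We write $f_v:=f-\ip v\cdot$ for a tilt and $\partial_C$ for the Clarke subdifferential.

For $f\in\mathcal S$, the directional derivative $F:=f'(x;\cdot)$ exists and is Lipschitz, semialgebraic, and positively homogeneous. The \emph{Michel--Penot subdifferential} is the compact convex set with support function $u\mapsto\sup_z[F(z+u)-F(z)]$. Thus
\[
 \MP f(x)=\partial_CF(0)\subseteq\partial_Cf(x),
\]
and $\MP f(x)$ is the closed convex hull of the gradients of $F$. We call $f$ \emph{tangentially convex} if $f'(x;\cdot)$ is convex for every $x$; this is the quasidifferentiability of \citet{Pshenichnyi1971}. Subdifferentially regular functions have this property.

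We use two known facts about $f\in\mathcal S$.
\begin{enumerate}
\item[(F1)] \citep[Theorem~1]{BHS2024} There is a finite partition of $\R^d$ into semialgebraic $C^4$ manifolds, called strata, on each of which $f$ is $C^4$, with the following property. Near each point of a stratum $M$ there is a constant $C$ such that
\begin{equation}\label{eq:verdier}
 \|P_{T_pM}\,g-\nabla_Mf(p)\|\le C\|x-p\|
 \qquad(p\in M,\ g\in\partial_Cf(x)),
\end{equation}
where $\nabla_Mf$ is the gradient of $f|_M$. We fix such a partition. It serves for all tilts of $f$.

\item[(F2)] \citep[Theorem~1.1 and Proposition~3.6]{Schechtman2024} Fix $p$, put $F:=f'(p;\cdot)$, and let $D_p(z)$ be the convex hull of all limits of $g_i\in\partial_Cf(p+t_iz_i)$ with $t_i\downarrow0$ and $z_i\to z$. Then $D_p$ is a conservative field for $F$. That is, its graph is closed, and every absolutely continuous curve satisfies, for almost every $t$,
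\begin{equation}\label{eq:chain}
 \tfrac{\mathrm d}{\mathrm dt}F(z(t))=\ip g{\dot z(t)}\qquad\text{for all }g\in D_p(z(t)).
\end{equation}
The interior $\Omega_p$ of the set where $D_p$ is single-valued has full measure. On it, $F$ is $C^1$ and $D_p=\{\nabla F\}$.
\end{enumerate}
Since $D_p(tz)=D_p(z)$ for $t>0$, the set $\Omega_p$ is a cone.

\subsection{Main results}

The method for an objective $f\in\mathcal S$ is
\begin{equation}\label{eq:method}
 x_{k+1}=x_k-\alpha_kg_k+\alpha_k\nu_k,\qquad g_k\in\partial_Cf(x_k),
\end{equation}
where $g_k$ is given by a Borel selection. Probabilistic statements refer to the following setting, which includes uniform noise on a ball of any radius.
\begin{enumerate}
\item[(S)] The initial point is deterministic, $\alpha_k=(K+k)^{-\gamma}$ with $K\ge1$ and $\gamma\in(\frac12,1)$, and the $\nu_k$ are i.i.d., bounded, centered, and have a Lebesgue density.
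\end{enumerate}

A \emph{lift} of $f$ is a function on $\R^{d+n}$ of the form
\[
 f^A(w):=f(x)+h_n(y),\qquad (x,y)=Aw,
\]
with $A$ invertible. A point $\bar x$ lifts to $\bar w:=A^{-1}(\bar x,0)$. Since $h_n(y)\ge(1-n^{-1/2})\|y\|$, the point $\bar w$ is a local minimizer if and only if $\bar x$ is. For $h_n$ we always select a subgradient of the form
\begin{equation}\label{eq:select}
 u-e_i,\qquad\text{where }\|u\|=1,\quad y=\|y\|u,\quad u_i=\min_ju_j .
\end{equation}
Ties are broken arbitrarily. Under (S), this convention matters only at the initial point, because all later iterates are almost surely points of smoothness.

\begin{theorem}\label{thm:trap}
Let $f\in\mathcal S$ and $0\in\operatorname{int}\MP f(\bar x)$. There is $n\ge2$ such that, for every $r>0$, some lift $f^A$ on $\R^{d+n}$ and some $C,\varepsilon_0>0$ have the following property. Suppose that, for all $k$,
\[
 0<\alpha_k\le\varepsilon_0,\qquad
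 \Bigl|\frac{\alpha_k}{\alpha_{k+1}}-1\Bigr|\le\varepsilon_0,\qquad
 \|\nu_k\|\le r.
\]
Then, for every tilt $\|v\|\le r$ and every $w_0\in\Ball_{r\alpha_0}(\bar w)$, the iterates for $(f^A)_v$ satisfy
\[
 \|w_k-\bar w\|\le C\alpha_k\qquad\text{for all }k.
\]
\end{theorem}

For example, $f(x)=-\|x\|$ has $\MP f(0)=\Ball_1(0)$, so the saddle of $h_n(y)-\|x\|$ is attracting in suitable coordinates. The extra variables are needed, since every noiseless step for $-\|Ax\|$ from $x\ne0$ increases $\|x\|$. The basin in Theorem~\ref{thm:trap} is a full neighborhood of $\bar w$. If $\bar x$ is not a local minimizer, this neighborhood contains an open set on which $f^A<f^A(\bar w)$. From that set, the iterates with vanishing stepsizes converge to a point of higher objective value, which no subgradient flow can approach.

For generic tilts we obtain an exact description.

\begin{theorem}\label{thm:class}
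Let $f\in\mathcal S$. For almost every $v$, the function $f_v$ has finitely many Clarke critical points, and for each such point $\bar x$ the following are equivalent.
\begin{enumerate}
\item[(a)] We have $0\in\MP f_v(\bar x)$, and $\bar x$ locally minimizes $f_v$ on its stratum.
\item[(b)] For some lift of $f_v$ and some instance of \textup{(S)}, $\mathbb P\{w_k\to\bar w\}>0$.
\item[(c)] For every $r>0$ there is a lift of $f_v$ such that $\mathbb P\{w_k\to\bar w\}=1$ in every instance of \textup{(S)} with $\|\nu_k\|\le r$, $w_0\in\Ball_{r\alpha_0}(\bar w)$, and $K$ sufficiently large.
\end{enumerate}
Under \textup{(S)}, the iterates for $f_v$ itself converge to a point satisfying \textup{(a)}, almost surely on the event that they are bounded. If \textup{(a)} holds and $f'(\bar x;\cdot)$ is convex, then $\bar x$ is a local minimizer of $f_v$.
\end{theorem}

Say that $f$ has the \emph{generic guarantee} if, for almost every $v$ and every instance of (S), the iterates for $f_v$ converge to a local minimizer almost surely on the event that they are bounded. Call a class $\mathcal C\subseteq\mathcal S$ \emph{stable} if it contains $f\circ\Pi+h$ whenever $f\in\mathcal C$, $\Pi$ is a surjective linear map, and $h\in\mathcal S$ is convex. The weakly convex, the subdifferentially regular, and the tangentially convex members of $\mathcal S$ each form a stable class.

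\begin{corollary}\label{cor:largest}
All members of a stable class have the generic guarantee if and only if all of them are tangentially convex.
\end{corollary}

\begin{proof}
Sufficiency follows from the last two assertions of Theorem~\ref{thm:class}. For necessity, suppose that $F:=f'(\bar x;\cdot)$ is nonconvex for some member $f$, and put $Z:=\MP f(\bar x)$. The support function of $Z$ majorizes $F$ and differs from it. Hence $F(z)<\ip vz$ for some $z$ and some $v$ in the relative interior of $Z$. Let $E:=(Z-v)^\perp$. The gradients of $F-\ip v\cdot$ lie in $Z-v$, so this function is invariant under translations in $E$, and we may take $z\perp E$.

The function $\tilde f(x):=f_v(x)+\|P_E(x-\bar x)\|$ belongs to the class and decreases linearly from $\bar x$ in the direction $z$. Its directional derivative at $\bar x$ is separable with respect to $E^\perp\oplus E$, so
\[
 \MP\tilde f(\bar x)=(Z-v)+\bigl(E\cap\Ball_1(0)\bigr)
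\]
has zero in its interior. The lift of $\tilde f$ given by Theorem~\ref{thm:trap} also belongs to the class. For all small tilts, $\bar w$ retains a direction of linear decrease. Yet it attracts the iterates under (S) with $\|\nu_k\|\le r$ and $K$ large.
\end{proof}

\begin{remark}
Tangential convexity is strictly weaker than regularity. Consider
\[
 f(x_1,x_2):=|x_1|+\frac{x_1^4x_2}{x_1^4+x_2^2},\qquad f(0):=0.
\]
The second term is smooth away from zero and is $O(x_1^2)$, so $f$ is tangentially convex. For $x_1\ne0$ and $t:=x_2/x_1^2$, the gradient of that term is $\bigl(O(x_1),(1-t^2)/(1+t^2)^2\bigr)$. Hence $f\in\mathcal S$ and $\partial_Cf(0)=[-1,1]\times[-\frac18,1]$, whereas $\MP f(0)=[-1,1]\times\{0\}$. The origin is a nonminimizing Clarke critical point for an open set of tilts, and $f$ still has the generic guarantee.
\end{remark}

\paragraph{Proof overview of Theorem~\ref{thm:trap}.}
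\begin{enumerate}
\item[(i)] \emph{Programming the convex term.} A preconditioner close to the identity makes the rescaled method for $h_n$ follow a prescribed directed graph and branch according to a weak input (Section~\ref{sec:program}).
\item[(ii)] \emph{Design of the feedback.} Because $\MP f(\bar x)$ has nonempty interior, finitely many gradients of $f'(\bar x;\cdot)$ locate a point approximately. Because this interior contains zero, some gradient moves that point toward the origin (Section~\ref{sec:feedback}).
\item[(iii)] \emph{Choice of coordinates.} The resulting closed loop is the rescaled subgradient method for a lift (Section~\ref{sec:coordinates}).
\end{enumerate}

\paragraph{Proof overview of Theorem~\ref{thm:class}.}
Iterates converging to a generic critical point stay within $O(\alpha_k\log^2k)$ of its stratum. At that distance, averaging over the noise makes $f$ indistinguishable from its directional derivatives, which forces Michel--Penot criticality. The motion along the stratum is a smooth stochastic approximation, so it avoids saddles. For the converse, we apply the feedback in the normal directions only; see Section~\ref{sec:generic}.

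\section{Programming the Convex Term}\label{sec:program}

In this section, $u_k-e_{s_{k+1}}$ denotes the subgradient \eqref{eq:select} selected at $y_k$. We first show that unit steps for $h_n$ bring the iterates to the basis vectors.

\begin{lemma}\label{lem:settle}
Fix $n\ge2$. For every sufficiently small $\theta>0$ there is $k_0$ such that each sequence with
\[
 \|y_0\|\le1,\qquad \|y_{k+1}-(y_k-u_k+e_{s_{k+1}})\|\le\theta
\]
satisfies $\|y_k\|\le3$ for all $k$ and $\|y_k-e_{s_k}\|\le4\theta$ for $k\ge k_0$.
\end{lemma}

\begin{proof}
Put $\rho(y):=\bigl|\|y\|-1\bigr|$. An exact step is $y^+=(\|y\|-1)u+e_i$, so
\begin{equation}\label{eq:rho}
 \rho(y^+)\le\|y^+-e_i\|=\rho(y).
\end{equation}
Let $0<\rho(y)\le1$. Equality in \eqref{eq:rho} requires $u=\pm e_i$, hence $u=-e_i$ because $u_i$ is minimal. In that case $y^+=(2-\|y\|)e_i$. If $y^+\ne0$, the next step decreases $\rho$ strictly. If $y^+=0$, the next step either does so or leads to some $2e_j$. Thus three exact steps always decrease $\rho$ strictly.

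The relation \eqref{eq:select} is closed, so the exact trajectories in $\Ball_2(0)$ form a compact set under pointwise convergence. There is therefore $k_1$ such that all of them have $\rho(y_{k_1})<\frac18$. Otherwise some trajectory would have $\rho\ge\frac18$ forever, and a limit of its shifts would have constant positive $\rho$. By compactness again, for small $\theta\le\frac1{16}$ the perturbed sequences satisfy $\|y_k\|\le3$ for $k\le k_1$ and $\rho(y_{k_1})<\frac18$. By \eqref{eq:rho}, $\|y_{k_1+1}-e_{s_{k_1+1}}\|\le\frac3{16}$.

If $\|y-e_s\|\le\frac14$, then $i\ne s$ and $|u_i|\le\frac14$. Hence
\[
 \bigl|\|y^+\|^2-1\bigr|\le2|u_i|\rho(y)+\rho(y)^2\le\tfrac34\rho(y),
\]
and $\|y^+\|\ge\frac34$ gives $\rho(y^+)\le\frac12\rho(y)$. By induction, for $k>k_1$,
\[
 \rho(y_{k+1})\le\tfrac12\rho(y_k)+\theta\le\tfrac3{16},\qquad
 \|y_{k+1}-e_{s_{k+1}}\|\le\rho(y_k)+\theta\le\tfrac14 .
\]
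The conclusion follows.
\end{proof}

A \emph{program} is a directed graph on $\{1,\dots,n\}$, with a label $(b_j,\tau_j)\in\R^d\times\R$ at each vertex, subject to two conditions. First, the underlying undirected graph is connected and has no cycle of length less than five. Second, there is a nonempty set of pairwise nonadjacent vertices, called \emph{junctions}, each with exactly two successors, and every other vertex has exactly one predecessor and one successor. Let $B$ be the matrix with columns $b_j$.

\begin{proposition}\label{prop:program}
Given a program and $L>0$, there are a symmetric matrix $W$ and $C>0$ with the following property. For every sufficiently small $\delta>0$, the matrix $G:=I-\delta W$ is positive definite, and there is $k_0$ such that each sequence
\begin{equation}\label{eq:y}
 y_{k+1}=y_k-G\bigl(u_k-e_{s_{k+1}}+\delta B^{\mathsf T}g_k\bigr)+\zeta_k
\end{equation}
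with $\|y_0\|\le1$, $\|g_k\|\le L$, and $\|\zeta_k\|\le\delta^2$ stays in $\Ball_3(0)$ and satisfies, for $k\ge k_0$:
\begin{enumerate}
\item[(i)] $\|y_k-e_{s_k}\|\le C\delta$, and $s_{k+1}$ is a successor of $s_k$;
\item[(ii)] if $s_{k+1}$ is a junction, then $s_{k+2}$ maximizes $\ip{b_j}{g_k}-\tau_j$ over its two successors $j$, up to an error less than one.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $\Lambda\ge1$ with $L\|b_j\|+|\tau_j|\le\Lambda$ for all $j$. For each edge $t\to j$, set
\[
 W_{tj}=W_{jt}:=
 \begin{cases}
 24\Lambda-\tau_j,&\text{if $t$ is a junction},\\
 20\Lambda,&\text{otherwise}.
 \end{cases}
\]
All other entries, including the diagonal, are zero. The implied constants below do not depend on $\delta$.

Lemma~\ref{lem:settle}, with $\theta$ a constant multiple of $\delta$, gives $\|y_k\|\le3$ and, after a fixed number of steps, $y_k=e_{s_k}+O(\delta)$. From then on $u_k=e_{s_k}+O(\delta)$ and $s_{k+1}\ne s_k$. Write $(q,s,t):=(s_{k-1},s_k,s_{k+1})$. Expanding \eqref{eq:y} gives
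\begin{equation}\label{eq:expand}
 y_{k+1}=e_t+(\|y_k\|-1)e_s+\delta W(e_s-e_t)-\delta B^{\mathsf T}g_k+O(\delta^2).
\end{equation}
The norm of this vector equals its $t$-th coordinate up to $O(\delta^2)$. Applying this observation one step earlier yields
\[
 \|y_k\|-1=\delta\bigl(W_{sq}-\ip{b_s}{g_{k-1}}\bigr)+O(\delta^2).
\]
For $j\ne t$, the $j$-th coordinate of \eqref{eq:expand} is therefore $-\delta\Gamma_j+O(\delta^2)$, where
\[
 \Gamma_j=W_{jt}-W_{js}+\ip{b_j}{g_k}\quad(j\ne s),\qquad
 \Gamma_s=W_{st}-W_{sq}+\ip{b_s}{g_k+g_{k-1}}.
\]
For small $\delta$, the index $s_{k+2}$ thus maximizes $\Gamma_j$ over $j\ne t$, up to an error less than one.

All degrees are at least two and there are no short cycles, so $t$ has a neighbor $j\ne s$ that is not adjacent to $s$. It has $\Gamma_j\ge19\Lambda$, while every non-neighbor of $t$ has $\Gamma_j\le2\Lambda$. Hence $s_{k+2}$ is adjacent to $s_{k+1}$. Two steps later, and forever after, both $qs$ and $st$ are edges. Then $\Gamma_s\le7\Lambda$, so the walk no longer backtracks. In particular, it reaches a junction within $n$ further steps.

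Let $t$ be a junction. Its neighbors $j\ne s$ have $W_{js}=0$. Among them, predecessors have $\Gamma_j\le21\Lambda$. Successors, of which there is at least one, have
\[
 \Gamma_j=24\Lambda+\ip{b_j}{g_k}-\tau_j\ge23\Lambda.
\]
The walk therefore leaves each junction along an outgoing edge, and it respects the orientation from its first junction onward. At later junctions both successors differ from $s$, and the last display gives (ii).
\end{proof}

\section{Stabilization by Feedback}

\subsection{Design of the feedback}\label{sec:feedback}

We couple \eqref{eq:y} to a slow variable $\xi$, taking as input a gradient at $\xi+By$. The input needs to be accurate only on a compact set of smooth points. This will let us pass from a directional derivative to the function itself.

\begin{proposition}\label{prop:feedback}
Let $F\colon\R^d\to\R$ be positively homogeneous, $L$-Lipschitz, and $C^1$ on an open cone $\Omega$ of full measure. Suppose that $0\in\operatorname{int}\partial_CF(0)$. Then there are $n\ge2$, $B\in\R^{d\times n}$, a symmetric $G\succ0$, numbers $\delta,\epsilon,\eta>0$, and a compact set $Q\subset\Omega$ with the following property.

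Call $g$ a \emph{reading at $z$} if $\|g\|\le L$ and, in case $z\in Q$, also $\|g-\nabla F(z)\|\le\eta$. Let a finite or infinite sequence satisfy \eqref{eq:y} and
\begin{equation}\label{eq:xi}
 \xi_{k+1}=\xi_k-\epsilon g_k+\zeta_k',
\end{equation}
where $g_k$ is a reading at $\xi_k+By_k$ and $\|\zeta_k\|,\|\zeta_k'\|\le\epsilon^2$. If $\|\xi_0\|,\|y_0\|\le1$, then $\|\xi_k\|,\|y_k\|\le3$ for all $k$.
\end{proposition}

\begin{proof}
A finite sequence can be prolonged, so we consider infinite ones.

\emph{Restoring gradients.}
Since $\partial_CF(0)$ is the closed convex hull of $\nabla F(\Omega)$, there are a finite set $\mathcal P\subset\Omega$ and $c>0$ such that
\begin{equation}\label{eq:span}
 \max_{p\in\mathcal P}\ip{\nabla F(p)}\xi\ge4c\|\xi\|\qquad(\xi\in\R^d).
\end{equation}
Dilating $\mathcal P$ does not change these gradients. We may thus assume that $\Ball_3(p)\subset\Omega$ and that $\|\nabla F-\nabla F(p)\|\le c/4$ on this ball. We will include these balls in $Q$ and take $\eta\le\min\{1,c/4\}$. Every reading at a point of $\Ball_3(p)$ then lies within $c/2$ of $\nabla F(p)$.

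\emph{Locating the slow variable.}
For $\xi\ne\xi'$ there is $q$ such that $\xi+q$ and $\xi'+q$ lie in $\Omega$ and have different gradients. Otherwise the Lipschitz function $z\mapsto F(z+\xi-\xi')-F(z)$ would be a constant $\beta$. Homogeneity would give $F(z+t(\xi-\xi'))-F(z)=t\beta$ for all $t>0$, placing $\partial_CF(0)$ in a hyperplane.

We separate the two gradients by an affine function with values $2$ and $-2$ there, and use compactness of
\[
 \Delta:=\{(\xi,\xi')\in\Ball_2(0)^2:\|\xi-\xi'\|\ge c/L\}.
\]
This yields $Q$, $\eta$, and tests $(q_l,a_l,\theta_l)$, $1\le l\le m$, with $m\ge1$, as follows. For each $(\xi,\xi')\in\Delta$ there is $l$ such that
\begin{equation}\label{eq:test}
 \ip{a_l}g-\theta_l\ge1,\qquad \ip{a_l}{g'}-\theta_l\le-1
\end{equation}
for all readings $g$ at points of $\Ball_\eta(\xi+q_l)$ and $g'$ at points of $\Ball_\eta(\xi'+q_l)$.

Say that a word $\sigma\in\{0,1\}^m$ \emph{fits} $\xi\in\Ball_2(0)$ if, for every $l$, some reading $g$ at a point of $\Ball_\eta(\xi+q_l)$ satisfies
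\[
 (2\sigma_l-1)\bigl(\ip{a_l}g-\theta_l\bigr)>-1.
\]
By \eqref{eq:test}, two points fitted by the same word are within $c/L$ of each other. For each $\sigma$, choose a point $\xi_\sigma$ that it fits, or zero if there is none. Let $p_\sigma$ attain the maximum in \eqref{eq:span} at $\xi_\sigma$. If $\sigma$ fits $\xi$ and $1\le\|\xi\|\le2$, then $\ip{\nabla F(p_\sigma)}\xi\ge4c-2c$. Consequently,
\begin{equation}\label{eq:restore}
 \ip g\xi\ge c\qquad\text{for every reading $g$ at a point of }\Ball_3(p_\sigma).
\end{equation}

\emph{The program.}
Fix an integer $R\ge2$ with $Rc\ge10mL+1$. The junctions are the binary words of length less than $m$, and the empty word is the root. For each word $\sigma$ of length $l-1$ and each bit $\iota$, add a directed path from $\sigma$ to $\sigma\iota$ if $l<m$, and from $\sigma$ to the root if $l=m$. Its interior vertices are, in order:
\begin{enumerate}
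\item[1.] one vertex with label $(\iota a_l,\iota\theta_l)$;
\item[2.] two vertices with label $(0,0)$ if $l<m$, or $R$ vertices with label $(p_{\sigma\iota},0)$ if $l=m$;
\item[3.] one vertex with label $(q_{l+1},0)$, where $q_{m+1}:=q_1$.
\end{enumerate}
Junctions have label $(0,0)$. Each path has at least five edges, so this is a program. A \emph{round} runs from a predecessor of the root to the next visit to such a vertex. It has $J:=R+5m-2$ steps.

\emph{Confinement.}
Apply Proposition~\ref{prop:program}, with $\delta\le1$ so small that $C\|B\|\delta\le\eta/2$. Then choose $\epsilon\le\delta$ so small that
\[
 (k_0+J)(L+1)\epsilon\le\eta/2,\qquad \bigl(4J+J^2(L+1)^2\bigr)\epsilon\le2 .
\]
We have $\|y_k\|\le3$ for all $k$. Each step moves $\xi_k$ by at most $(L+1)\epsilon$, so $\|\xi_k\|\le2$ up to the start of the first round after time $k_0$.

Consider a round starting from $\xi\in\Ball_2(0)$ and ending at $\xi^+$. Throughout it,
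\[
 \|\xi_k-\xi\|\le\eta/2,\qquad \xi_k+By_k\in\Ball_\eta(\xi+b_{s_k}).
\]
If $\|\xi\|\le1$, then $\|\xi^+\|\le2$. Suppose that $\|\xi\|\ge1$. The $l$-th junction of the round is preceded by a vertex with $b=q_l$. By Proposition~\ref{prop:program}(ii), the word formed by the $m$ choices in this round fits $\xi$. Hence \eqref{eq:restore} applies to $R$ of the readings, and the sum of $\ip{g_k}\xi$ over the round is at least $Rc-10mL\ge1$. Therefore
\[
 \|\xi^+\|^2\le\|\xi\|^2-2\epsilon+\bigl(4J+J^2(L+1)^2\bigr)\epsilon^2\le\|\xi\|^2 .
\]
Every round thus starts in $\Ball_2(0)$, which proves the claim.
\end{proof}

\subsection{Choice of coordinates}\label{sec:coordinates}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Translate so that $\bar x=0$, and let $L$ be a Lipschitz constant of $f$ near zero. Apply Proposition~\ref{prop:feedback} to $F:=f'(0;\cdot)$ and the cone $\Omega_0$ of (F2). For $\mu>0$ and $w=(w',w'')\in\R^d\times\R^n$, define
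\begin{equation}\label{eq:A}
 X:=\sqrt{\mu\epsilon}\,w',\qquad Y:=\sqrt{\mu\delta}\,G^{1/2}w'',\qquad Aw:=(X+BY,\;Y/\delta).
\end{equation}
The map $A$ is invertible. With $\lambda_k:=\mu\alpha_k$, the chain rule shows that the method for $(f^A)_v$ is
\begin{equation}\label{eq:XY}
\begin{aligned}
 X_{k+1}&=X_k-\lambda_k\epsilon g_k+\lambda_k\omega_k',\qquad g_k\in\partial_Cf(X_k+BY_k),\\
 Y_{k+1}&=Y_k-\lambda_kG\bigl(u_k-e_{s_{k+1}}+\delta B^{\mathsf T}g_k\bigr)+\lambda_k\omega_k,
\end{aligned}
\end{equation}
where $(\omega_k',\omega_k)=\mu^{-1/2}\operatorname{diag}(\sqrt\epsilon I,\sqrt\delta G^{1/2})(v+\nu_k)$. Choose $\mu$ so large that $\|\omega_k\|,\|\omega_k'\|\le\epsilon^2/2$, and that $\|w_0\|\le r\alpha_0$ implies $\|X_0\|,\|Y_0\|\le\lambda_0$.

Set $\xi_k:=X_k/\lambda_k$ and $y_k:=Y_k/\lambda_k$, and suppose that both have norm at most three. For small $\varepsilon_0$, dividing \eqref{eq:XY} by $\lambda_{k+1}$ gives \eqref{eq:y} and \eqref{eq:xi} with errors at most $\epsilon^2$. By (F2) and compactness of $Q$,
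\[
 \sup\{\|g-\nabla F(z)\|:z\in Q,\ g\in\partial_Cf(tz)\}\to0\qquad(t\downarrow0).
\]
Thus, for small $\varepsilon_0$, the vector $g_k$ is a reading at $\xi_k+By_k$. Proposition~\ref{prop:feedback} and induction give $\|X_k\|,\|Y_k\|\le3\mu\alpha_k$ for all $k$.
\end{proof}

\section{Generic Tilts}\label{sec:generic}

\subsection{Nondegenerate critical points}

Let $\bar x$ lie on a $C^4$ manifold $M$. Write $T:=T_{\bar x}M$, $N:=T^\perp$, and $F:=f'(\bar x;\cdot)$. The nearest-point projection $\pi$ onto $M$ is $C^3$ near $\bar x$. We call $\bar x$ \emph{nondegenerate along $M$} if the following hold for $x\in\R^d$ and $p\in M$ near $\bar x$.
\begin{enumerate}
\item[(N1)] The restriction $f|_M$ is $C^4$, with zero gradient and nonsingular Hessian at $\bar x$, and \eqref{eq:verdier} holds.
\item[(N2)] Every limit of $g_i\in\partial_Cf(p_i+t_iz_i)$, with $M\ni p_i\to\bar x$, $t_i\downarrow0$, and $z_i\to z$, lies in $D_{\bar x}(z)$.
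\item[(N3)] We have $0\notin D_{\bar x}(z)$ for all $z\notin T$.
\item[(N4)] The restriction of $\MP f$ to $M$ is outer semicontinuous at $\bar x$, and for some $C,\vartheta>0$,
\[
 |f(x)-f(p)-f'(p;x-p)|\le C\|x-p\|^{1+\vartheta}.
\]
\end{enumerate}
Condition (N2) has two consequences. Moving the base point to $p_i=\bar x+t_iu+o(t_i)\in M$ shows that
\begin{equation}\label{eq:invariant}
 D_{\bar x}(z+u)=D_{\bar x}(z)\qquad(u\in T).
\end{equation}
Also, locally uniformly in $z$,
\begin{equation}\label{eq:quotient}
 \frac{f(p+tz)-f(p)}t\to F(z)\qquad(M\ni p\to\bar x,\ t\downarrow0),
\end{equation}
because the gradients of these quotients converge boundedly to $\nabla F$ almost everywhere.

Nondegeneracy passes to every lift, along $A^{-1}(M\times\{0\})$. Indeed, adding $h_n(y)$ replaces $D_{\bar x}(z)$ by $D_{\bar x}(z)\times\partial_Ch_n(y)$ and $\MP f(p)$ by $\MP f(p)\times\partial_Ch_n(0)$. It leaves the remainder in (N4) unchanged, and $0\notin\partial_Ch_n(y)$ for $y\ne0$. A linear change of variables affects only the constants.

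\begin{lemma}\label{lem:generic}
For almost every $v$, the function $f_v$ has finitely many Clarke critical points, each nondegenerate along its stratum. At each of them, $\MP f_v(\bar x)\subseteq N$, and zero is not a boundary point of this set in $N$.
\end{lemma}

\begin{proof}
Fix a stratum $M$, and put $\mathcal A_p:=\nabla_Mf(p)+(T_pM)^\perp$. By \eqref{eq:verdier}, $\partial_Cf(p)\subseteq\mathcal A_p$. The pairs $(p,v)$ with $p\in M$ and $v\in\mathcal A_p$ form a $d$-dimensional manifold $\mathcal N$. We may discard any semialgebraic subset of $\mathcal N$ of smaller dimension, since it involves a null set of tilts. First discard the pairs for which $v$ is a boundary point of $\MP f(p)$ in $\mathcal A_p$.

The projection $\mathcal N\ni(p,v)\mapsto v$ is singular exactly where the Hessian of $f_v|_M$ is singular. Sard's theorem gives (N1). The critical points in $M$ then form a discrete semialgebraic set, which is finite.

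For a semialgebraic set $\Sigma\subseteq M\times\R^b$, the fiber of $\overline\Sigma$ over $p$ is the closure of the fiber of $\Sigma$, except for $p$ in a closed semialgebraic subset of $M$ of smaller dimension. This follows from Hardt's triviality theorem \citep[Theorem~9.3.2]{BCR1998} applied to the pair $(\overline\Sigma,\Sigma)$. Apply it to the graphs of
\[
 (p,z,t)\mapsto\partial_Cf(p+tz),\qquad p\mapsto\MP f(p),\qquad (p,z,t)\mapsto\frac{f(p+tz)-f(p)}t,
\]
with $t>0$, and discard the exceptional $p$. The first graph gives (N2), and the second gives the semicontinuity in (N4). The third shows that the quotient, extended by $f'(p;z)$ at $t=0$, is jointly continuous. The {\L}ojasiewicz inequality \citep[Corollary~2.6.7]{BCR1998} bounds its difference from $f'(p;z)$ by $Ct^\vartheta$ on compact sets. This completes (N4).

By \eqref{eq:invariant}, condition (N3) for $f_v$ at $p$ says that $v$ lies outside
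\[
 Z_p:=\bigcup\{D_p(z):z\perp T_pM,\ \|z\|=1\}\subseteq\mathcal A_p,
\]
where $D_p$ refers to $f$. It suffices to show that $Z_p$ has empty interior in $\mathcal A_p$. Otherwise, semialgebraic choice gives a $C^1$ map $v\mapsto z(v)$ from a nonempty open subset of $\mathcal A_p$ to the unit normal vectors, with $v\in D_p(z(v))$. Applying \eqref{eq:chain} along rays gives $f'(p;z(v))=\ip v{z(v)}$. Differentiate this identity along a line in $\mathcal A_p$ with direction $e$. By \eqref{eq:chain}, almost everywhere on the line,
\[
 \ip v{\dot z}=\ip e{z(v)}+\ip v{\dot z}.
\]
By continuity, $z(v)$ is orthogonal to every normal vector $e$, a contradiction.
\end{proof}

\subsection{Necessary conditions for attraction}

Put $\beta_k:=\alpha_k\log^2k$, and let $\mathcal F_k$ be generated by $\nu_0,\dots,\nu_{k-1}$.

\begin{lemma}\label{lem:tube}
Assume \textup{(S)}, and let $\bar x$ be nondegenerate along $M$. Almost surely on the event $\{x_k\to\bar x\}$, we have $d_k:=\dist(x_k,M)=O(\beta_k)$.
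\end{lemma}

\begin{proof}
Let $t_{kj}:=\sum_{i=k}^{j-1}\alpha_i$ and $m_{kj}:=\max\{t_{kj},\beta_k\}$. By Hoeffding's inequality, for each $\varepsilon>0$,
\[
 \mathbb P\Bigl\{\Bigl\|\sum_{i=k}^{j-1}\alpha_i\nu_i\Bigr\|>\varepsilon m_{kj}\Bigr\}\le2d\exp(-c\varepsilon^2m_{kj}/\alpha_k).
\]
Here $m_{kj}/\alpha_k\ge\log^2k$ always, and $m_{kj}/\alpha_k\ge c'j^{1-\gamma}$ for $j>k^2$. The bounds are summable over $j>k\ge2$. Hence, almost surely,
\begin{equation}\label{eq:noise}
 \sup_{j>k}\frac1{m_{kj}}\Bigl\|\sum_{i=k}^{j-1}\alpha_i\nu_i\Bigr\|\to0 .
\end{equation}
Fix a path satisfying \eqref{eq:noise} and converging to $\bar x$. All indices below are large. Let $L$ be a Lipschitz constant of $f$ near $\bar x$, and let $S$ bound $\|g_k\|+\|\nu_k\|$. Put $\phi_k:=f(x_k)-f(\pi(x_k))$, so that $|\phi_k|\le Ld_k$. Call $k$ \emph{far} if $d_k\ge\beta_k$. For such $k$, let $k^+$ be the first $j$ with $t_{kj}\ge d_k/(2S)$.

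We first prove descent from far indices. By (N3), there is $\kappa>0$ such that $\dist(0,D_{\bar x}(z))\ge\kappa$ whenever $z$ is within $\frac12$ of the unit sphere of $N$. We claim that
\begin{equation}\label{eq:descent}
 \phi_{k^+}\le\phi_k-\tfrac12\kappa^2t_{kk^+}\qquad\text{for all large far }k.
\end{equation}
Suppose that this fails along a subsequence. Interpolate the points $(x_j-\pi(x_k))/d_k$ linearly, placing the $j$-th at time $t_{kj}/d_k$. The resulting curves are $S$-Lipschitz. Along a further subsequence they converge on $[0,1/(2S)]$ to a curve $z$ that starts on the unit sphere of $N$ and stays within $\frac12$ of it. The mesh tends to zero, and so does the contribution of the noise, by \eqref{eq:noise}. Condition (N2) and convexity of the values of $D_{\bar x}$ give $\dot z\in-D_{\bar x}(z)$ almost everywhere. By \eqref{eq:chain},
\[
 (F\circ z)'=-\|\dot z\|^2\le-\kappa^2 .
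\]
Now \eqref{eq:quotient} gives $f(x_{k^+})-f(x_k)\le-(\kappa^2-o(1))t_{kk^+}$. The change in $f\circ\pi$ is $o(t_{kk^+})$, since its gradient vanishes at $\bar x$. This contradiction proves \eqref{eq:descent}.

Next, $\phi_k\ge-L\beta_k$ for all large $k$. Indeed, an index violating this bound is far. By \eqref{eq:descent} and the eventual monotonicity of $\beta_k$, the index $k^+$ violates it too, with a smaller value of $\phi$. Iterating contradicts $\phi_k\to0$.

Finally, move through the indices by $k\mapsto k^+$ when $k$ is far and $k\mapsto k+1$ otherwise. Every run of far indices ends, by \eqref{eq:descent} and $\sum\alpha_k=\infty$. Consider a run starting at $k$, just after an index that is not far, and ending at $j$. Then $d_k\le\beta_{k-1}+S\alpha_{k-1}\le2\beta_k$, so
\[
 \tfrac12\kappa^2t_{kj}\le\phi_k-\phi_j\le3L\beta_k.
\]
In particular $j\le2k$. For $k\le i\le j$ we obtain $d_i\le d_k+St_{kj}=O(\beta_i)$.
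\end{proof}

We also need the following special case of \citet[Theorem~2.2.4]{RT2023}. Let $V$ be a vector field that is $C^2$ near zero, with $V(0)=0$ and with an eigenvalue of $DV(0)$ of positive real part. Let
\[
 a_{k+1}=a_k+\alpha_k\bigl(V(a_k)+m_k+r_k\bigr)
\]
be an adapted recursion with the stepsizes of (S) and bounded martingale differences $m_k$. Then the following event is null: $a_k\to0$, $\sum\|r_k\|^2<\infty$, and the conditional covariances of $m_k$ converge to a positive definite matrix.

\begin{proposition}\label{prop:necessary}
Assume \textup{(S)}, let $\bar x$ be nondegenerate along $M$, and suppose that $\mathbb P\{x_k\to\bar x\}>0$. Then $0\in\MP f(\bar x)$, and $\bar x$ is a local minimizer of $f|_M$.
\end{proposition}

\begin{proof}
We work on the event $\{x_k\to\bar x\}$ and put $p_k:=\pi(x_k)$.

Suppose that $0\notin\MP f(\bar x)$. By separation and (N4), there is $e$ such that $\ip ge\ge1$ for all $g\in\MP f(p)$ and all $p\in M$ near $\bar x$. Put $x_k':=x_k-\alpha_kg_k$, and let $\varrho$ be the density of the noise. Since $f$ is $C^1$ outside a closed null set,
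\[
 \psi_k:=\mathbb E[\ip{g_{k+1}}e\mid\mathcal F_k]=\int\ip{\nabla f(x_k'+\alpha_k\nu)}e\,\varrho(\nu)\,\mathrm d\nu .
\]
On any fixed ball, the functions
\[
 R_k(\nu):=\alpha_k^{-1}\bigl[f(x_k'+\alpha_k\nu)-f(p_k)-f'(p_k;x_k'+\alpha_k\nu-p_k)\bigr]
\]
are uniformly Lipschitz. By (N4) and Lemma~\ref{lem:tube}, they are $O(\beta_k^{1+\vartheta}/\alpha_k)=o(1)$ there. Approximating $\varrho$ in $L^1$ by smooth functions and integrating by parts gives $\int\varrho\,\nabla R_k\to0$. The gradients of $f'(p_k;\cdot)$ lie in $\MP f(p_k)$, so $\liminf\psi_k\ge1$. On the other hand, the series
\[
 \sum\alpha_k\nu_k,\qquad
 \sum\alpha_{k+1}\bigl(\ip{g_{k+1}}e-\psi_k\bigr)\mathbf 1_{\{\|x_k-\bar x\|\le1\}}
\]
are $L^2$-bounded martingales and converge almost surely. Summing \eqref{eq:method} yields $\ip{x_k}e\to-\infty$, a contradiction.

Suppose next that $\bar x$ does not locally minimize $f|_M$. By (N1), the Hessian $H$ of $f|_M$ at $\bar x$ has a negative eigenvalue. Let $U\colon\R^d\to T$ be a compactly supported $C^2$ map equal to $P_T(\pi(x)-\bar x)$ near $\bar x$. It restricts to a local chart of $M$. Define $V$ near zero by $V(U(p)):=-P_T\nabla_Mf(p)$, and extend it by zero. Then $DV(0)=-H$. Since $DU(x_k)=P_TP_{T_{p_k}M}+O(d_k)$, Taylor's formula and \eqref{eq:verdier} give
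\[
 U(x_{k+1})=U(x_k)+\alpha_k\bigl(V(U(x_k))+DU(x_k)\nu_k+r_k\bigr),\qquad r_k=O(d_k+\alpha_k).
\]
By Lemma~\ref{lem:tube}, $\sum\|r_k\|^2<\infty$. The conditional covariance of $DU(x_k)\nu_k$ tends to the covariance of $P_T\nu_0$, which is positive definite on $T$. The quoted theorem shows that the event is null, a contradiction.
\end{proof}

\subsection{The classification}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Take $v$ as in Lemma~\ref{lem:generic}, and write $f$ for $f_v$. Clearly (c) implies (b). Proposition~\ref{prop:necessary}, applied to the lift, shows that (b) implies (a).

Assume (a), and translate so that $\bar x=0$. By Lemma~\ref{lem:generic}, $F=F\circ P_N$, and zero is interior to $\partial_CF(0)$ in $N$. By \eqref{eq:invariant}, $\Omega_0\cap N$ has full measure in $N$. Apply Proposition~\ref{prop:feedback} to $F|_N$, with $L$ a Lipschitz constant of $f$ near zero, so that $B$ takes values in $N$. (If $N=\{0\}$, its conclusion holds with $n=2$, $B=0$, $G=I$, $\delta=1$, and small $\epsilon$, by Lemma~\ref{lem:settle}.) Define $A$ by \eqref{eq:A}, with $\mu$ at least as large as required there. The iterates satisfy \eqref{eq:XY}, now with centered perturbations.

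We first control the normal motion. Put
\[
 p_k:=\pi(X_k),\qquad \xi_k:=P_N(X_k-p_k)/\lambda_k,\qquad y_k:=Y_k/\lambda_k .
\]
Then $\|\xi_0\|,\|y_0\|\le1$. Suppose that, up to time $k$,
\begin{equation}\label{eq:induction}
 \|p_k\|\le\rho,\qquad \|X_k-p_k\|\le4\lambda_k,\qquad \|\xi_k\|,\|y_k\|\le3 .
\end{equation}
The map $X\mapsto P_N(X-\pi(X))$ has derivative $P_N+O(\rho)$ on $\Ball_{2\rho}(0)$, and $B^{\mathsf T}=B^{\mathsf T}P_N$. Thus, for a small $\rho$ independent of $\mu$ and for large $K$, equations \eqref{eq:y} and \eqref{eq:xi} hold with input $P_Ng_k$ and errors at most $\epsilon^2$. Since $X_k-p_k$ is normal to $M$ at $p_k$,
\[
 X_k+BY_k=p_k+\lambda_k\bigl(\xi_k+By_k+O(\rho)\bigr).
\]
By (N2) and compactness of $Q$, the input $P_Ng_k$ is a reading at $\xi_k+By_k$ when $\rho$ and $\lambda_0$ are small. Proposition~\ref{prop:feedback} gives $\|\xi_{k+1}\|,\|y_{k+1}\|\le3$. For small $\rho$, this also gives $\|X_{k+1}-p_{k+1}\|\le4\lambda_{k+1}$.

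We next control $p_k$. The Hessian of $f|_M$ at zero is positive definite. Hence $\chi_k:=f(p_k)-f(0)$, $\|p_k\|^2$, and $\|\nabla_Mf(p_k)\|^2$ are comparable near zero. Taylor's formula for $f\circ\pi$, together with \eqref{eq:verdier} and \eqref{eq:induction}, gives
\begin{equation}\label{eq:chi}
 \chi_{k+1}\le\chi_k-\epsilon\lambda_k\|\nabla_Mf(p_k)\|^2+\lambda_k\ip{\nabla_Mf(p_k)}{\omega_k'}+C\lambda_k^2 .
\end{equation}
By Young's inequality,
\[
 \chi_{k+1}\le(1-c\lambda_k)\chi_k+C'\lambda_k(\|\omega_k'\|^2+\lambda_k),
\]
with $c,C'$ independent of $\mu$ and $K$. Since $\chi_0=O(\lambda_0^2)$, it follows that $\chi_{k+1}=O(\mu^{-1}+\lambda_0)$. Choosing first $\mu$ and then $K$ large gives $\|p_{k+1}\|\le\rho$. Thus \eqref{eq:induction} holds for all $k$. Conditional expectations in \eqref{eq:chi} now yield
\[
 \mathbb E[\chi_{k+1}\mid\mathcal F_k]\le(1-c\lambda_k)\chi_k+C\lambda_k^2 .
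\]
By the supermartingale convergence theorem, $\chi_k$ converges and $\sum\lambda_k\chi_k<\infty$ almost surely. Hence $\chi_k\to0$ and $w_k\to\bar w$, which proves (c).

For the iterates of $f$ itself, the series $\sum\alpha_k\nu_k$ converges almost surely. On each bounded path with this property, all accumulation points are Clarke critical \citep{DDKL2020}. There are finitely many such points and the steps tend to zero, so the path converges. By Proposition~\ref{prop:necessary}, its limit almost surely satisfies (a).

Finally, suppose that (a) holds and $F$ is convex. Then $F$ is the support function of $\MP f(\bar x)$, so $F(z)\ge2c\|z\|$ on $N$ for some $c>0$. By \eqref{eq:quotient}, for $x$ near $\bar x$,
\[
 f(x)\ge f(\pi(x))+c\dist(x,M)\ge f(\bar x).\qedhere
\]
\end{proof}

\section{Closing remarks}

Under bounded noise, a direction of linear decrease gives less protection against attraction than negative curvature along the stratum. The first can be overcome by the oscillation of variables that enter the objective only through a convex term, while the second cannot. Up to lifts, the generic limits of the method are described by the Michel--Penot subdifferential. The guarantee of convergence to minimizers therefore holds throughout a stable class precisely when its directional derivatives are convex.

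The construction is not economical. The number $n$ grows exponentially with the number of tests, and we give no bound on the condition number of $A$. We do not know the least $n$ needed for a given singularity, or whether $h_n$ can be replaced by the $\ell_1$ norm.

\begin{thebibliography}{99}

\bibitem[Bianchi et~al.(2024)]{BHS2024}
P.~Bianchi, W.~Hachem, and S.~Schechtman.
Stochastic subgradient descent escapes active strict saddles on weakly convex functions.
\emph{Mathematics of Operations Research}, 49(3):1761--1790, 2024.

\bibitem[Bochnak et~al.(1998)]{BCR1998}
J.~Bochnak, M.~Coste, and M.-F.~Roy.
\emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[Brockett and Liberzon(2000)]{BL2000}
R.~W. Brockett and D.~Liberzon.
Quantized feedback stabilization of linear systems.
\emph{IEEE Transactions on Automatic Control}, 45(7):1279--1289, 2000.

\bibitem[Davis et~al.(2020)]{DDKL2020}
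D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee.
Stochastic subgradient method converges on tame functions.
\emph{Foundations of Computational Mathematics}, 20:119--154, 2020.

\bibitem[Davis et~al.(2026)]{DDJ2026}
D.~Davis, D.~Drusvyatskiy, and L.~Jiang.
Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization.
\emph{Foundations of Computational Mathematics}, 26:779--861, 2026.

\bibitem[Li(2026)]{Li2026}
J.~Li.
Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions.
arXiv:2610.11298, 2026.

\bibitem[Li and Hu(2026)]{LiHu2026}
S.~Li and J.~Hu.
Stochastic subgradient descent at sharply repulsive points: A bounded noise counterexample and Gaussian noise avoidance.
arXiv:2610.07777, 2026.

\bibitem[Meerkov(1980)]{Meerkov1980}
S.~M. Meerkov.
Principle of vibrational control: Theory and applications.
\emph{IEEE Transactions on Automatic Control}, 25(4):755--762, 1980.

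\bibitem[Michel and Penot(1984)]{MP1984}
P.~Michel and J.-P. Penot.
Calcul sous-diff\'erentiel pour des fonctions lipschitziennes et non lipschitziennes.
\emph{C.~R. Acad. Sci. Paris, S\'er.~I}, 298:269--272, 1984.

\bibitem[Pemantle(1990)]{Pemantle1990}
R.~Pemantle.
Nonconvergence to unstable points in urn models and stochastic approximations.
\emph{Annals of Probability}, 18(2):698--712, 1990.

\bibitem[Pshenichnyi(1971)]{Pshenichnyi1971}
B.~N. Pshenichnyi.
\emph{Necessary Conditions for an Extremum}. Marcel Dekker, 1971.

\bibitem[Raimond and Tarr\`es(2023)]{RT2023}
O.~Raimond and P.~Tarr\`es.
Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes.
arXiv:2311.02978, 2023.

\bibitem[Schechtman(2024)]{Schechtman2024}
S.~Schechtman.
The gradient's limit of a definable family of functions admits a variational stratification.
arXiv:2402.08272, 2024. Version of February 2026.

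\end{thebibliography}
\end{document}
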